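# Sharp Thresholds and Exact Coverage for Fiducial Inference With Mismatched Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When $k$ of the $n$ responses in a linear regression are attached to the wrong predictors, generalized fiducial inference yields a probability distribution on the possible matchings. We find the necessary and sufficient signal-to-noise ratio (SNR) for this distribution to concentrate on the true matching. With the BIC penalty the condition is $\mathrm{SNR}\gg k^4+(k^2n+n^2)\log n$, which corrects an earlier consistency theorem. Doubling the penalty lowers it to $\mathrm{SNR}\gg k^4+k^2\log n$. We then show that valid inference does not require concentration. With the doubled penalty and only $\mathrm{SNR}\gg k^2\log n$, fiducial confidence sets for the whole permutation have asymptotically exact coverage, and inference for each coefficient agrees asymptotically with that of an oracle who knows the permutation. The results allow any $k=o(n)$, a number of predictors proportional to $n$, and unknown $k$ and noise level.

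## 1 Introduction

Files merged by record linkage often contain a few responses that belong to other units. An analyst then faces two questions: which matching is correct, and how much confidence the data support in that matching and in the fitted coefficients.

Most theory addresses the first question. For unrestricted permutations, Pananjady et al. (2018) showed that exact recovery needs an SNR polynomial in $n$. Lufkin et al. (2024) identified the exponent as 4 when the number of predictors is $o(n)$. The same exponent governs one-dimensional matching with known parameters (Kunisky & Niles-Weed, 2022). For sparse permutations, Slawski & Ben-David (2019) studied recovery of the mismatched set followed by sorting. Their sorting bound is of order $k^4$, up to logarithms, when that set and the coefficients are given.

Less is known about the second question. Slawski et al. (2021) obtained asymptotic normality of a pseudo-likelihood estimator in fixed dimension, and Chakraborty & Datta (2024) proved contraction of a fractional posterior. Ota & Imaizumi (2026) constructed candidate sets for the permutation and confidence regions for the coefficients, with finite-sample lower bounds on coverage. Fan et al. (2026) described posterior marginals in one-dimensional matching under a known noise law and a uniform prior.

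Our starting point is the paper *Uncertainty Quantification in Linear Regression With Mismatched Data*, cited below as UQM. It introduced a fiducial distribution on permutations with at most $\tilde k$ mismatches. Its main theorem asserts concentration on the truth once the SNR exceeds a multiple of $\tilde k^3\log(n/\tilde k)$. We determine exactly when concentration occurs, and find that this condition is not sufficient. We also prove that, after a change of penalty, an SNR of no larger order gives asymptotically exact coverage.

### 1.1 Contributions

- We give a necessary and sufficient condition for fiducial concentration under every penalty that is a constant multiple of BIC. We also derive the limit law of the fiducial probability of the truth when $\mathrm{SNR}\asymp k^4$ (Theorem 4.2).
- We prove that fiducial confidence sets for the permutation have asymptotically exact frequentist coverage, including in a range where the truth receives vanishing fiducial probability (Theorem 4.1). We know of no earlier exact-coverage result for the permutation in this model.
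- In the same range we prove an oracle Bernstein–von Mises theorem for the noise level and for linear functions of the coefficients, with dimension proportional to $n$ (Theorem 4.1).

### 1.2 Problem Definition

We observe $(X,y)$ with
$$y=\Pi^*X\beta^*+e,\qquad e\sim N(0,\sigma^2I_n).\tag{1}$$
The matrix $X\in\mathbb R^{n\times p}$ has i.i.d. standard normal entries and is independent of $e$. The permutation matrix $\Pi^*$ is deterministic. Put $S_\Pi=\{i:\Pi_{ii}=0\}$, $S^*=S_{\Pi^*}$, $k=|S^*|$ and $\mathrm{SNR}=\|\beta^*\|^2/\sigma^2$. The candidates form the set $\mathcal P_{n,\tilde k}=\{\Pi:|S_\Pi|\le\tilde k\}$.

Limits are taken along arbitrary parameter sequences such that
$$\limsup p/n<1,\qquad 2\le k\le\tilde k=o(n).\tag{2}$$
These are the growth conditions of UQM. The procedure uses $\tilde k$, but not $k$, $\beta^*$ or $\sigma$.

### 1.3 Outline

Sections 2 and 3 describe the fiducial distribution and its confidence sets. Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

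### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance. The projection onto the range of $X$ is $P$, and $P^\perp=I_n-P$. Subscripts by sets denote subvectors and submatrices. The relation $a_n\gg b_n$ means $a_n/b_n\to\infty$.

## 2 Background on Generalized Fiducial Inference

Generalized fiducial inference (GFI) transfers the known law of the noise to the parameters by inverting the data-generating equation (Hannig et al., 2016). Within one model, the resulting density is the likelihood times a Jacobian. Across models, the integral of this product is multiplied by $e^{-q}$ for a penalty $q$ (Lai et al., 2015).

The penalty must account for the number of competing models. This is the idea behind the extended BIC of Chen & Chen (2008), and it motivates treating the size of the penalty as a parameter below.

## 3 GFI for Mismatched Data

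### 3.1 The Fiducial Distribution

Fix $c>0$ and take $q=c|S_\Pi|\log n$. The fiducial probability of a permutation is
$$r(\Pi)\propto\|P^\perp\Pi^Ty\|^{p+1-n}\,n^{-c|S_\Pi|},\qquad\Pi\in\mathcal P_{n,\tilde k}.\tag{3}$$
UQM derived this formula with the BIC value $c=1/2$. As there, a fiducial sample consists of $\tilde\Pi\sim r$ followed by
$$\tilde\sigma^2\sim\frac{\|P^\perp\tilde\Pi^Ty\|^2}{\chi^2_{n-p}},\qquad\tilde\beta\sim N\big((X^TX)^{-1}X^T\tilde\Pi^Ty,\ \tilde\sigma^2(X^TX)^{-1}\big).\tag{4}$$
The *oracle* law is (4) with $\tilde\Pi=\Pi^*$. It reproduces the classical $t$ and $\chi^2$ intervals.

### 3.2 Inference With the Fiducial Distribution

Let $\omega$ be an independent uniform variable on $[0,1]$, and define
$$G(\Pi)=r\{\Pi':r(\Pi')<r(\Pi)\}+\omega\,r\{\Pi':r(\Pi')=r(\Pi)\},\qquad\mathcal C_\alpha=\{\Pi:G(\Pi)>\alpha\}.$$
Thus $\mathcal C_\alpha$ collects the most probable permutations until their mass reaches $1-\alpha$, with randomization at the boundary. Setting $\omega=1$ gives the usual nonrandomized set, which contains $\mathcal C_\alpha$. For scalar quantities we use equal-tailed fiducial intervals.

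## 4 Theoretical Properties

Define
$$\theta=n^{1-c},\qquad\lambda_n=(k+k\theta+\theta^2)\sqrt{\log n}.$$
Our first theorem assumes
$$\mathrm{SNR}\gg\lambda_n^2.\tag{5}$$
For $c\ge1$, this is simply $\mathrm{SNR}\gg k^2\log n$.

As a benchmark, let $r^\circ$ be the posterior of the permutation given $(P,y)$ for a statistician who knows $S^*$, $\sigma$ and $\|\beta^*\|$, and who uses the uniform prior on $\{\Pi:S_\Pi\subseteq S^*\}$. Lemma A.2 gives its formula.

**Theorem 4.1.** *Assume (1), (2) and (5).*

*(a) In probability, $r\{\Pi:S_\Pi=S^*\}\to1$ and $\mathrm{TV}(r,r^\circ)\to0$.*

*(b) For every $\alpha\in(0,1)$, $\mathbb P(\Pi^*\in\mathcal C_\alpha)\to1-\alpha$.*

*(c) Let $\Gamma$ be a deterministic $d\times p$ matrix of rank $d$, with $dk=o(n)$. The total variation distance between the fiducial and oracle laws of $(\tilde\sigma,\Gamma\tilde\beta)$ tends to zero in probability.*

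Part (c) always applies with $d=1$. Hence fiducial intervals for $\sigma$, for $x^T\beta^*$ and for a new response at a deterministic $x\ne0$ have asymptotically nominal coverage.

**Theorem 4.2.** *Assume (1) and (2).*

*(a) Suppose that $\tilde k\ge k+2$ or $c\ge1$. Then $r(\Pi^*)\to1$ in probability if and only if*
$$\mathrm{SNR}\gg k^4+\lambda_n^2.\tag{6}$$

*(b) Suppose that (5) holds, $p/n\to\rho$, and $k^2/\sqrt{\mathrm{SNR}}\to\kappa$. If $\kappa=\infty$, then $r(\Pi^*)\to0$ in probability. If $0<\kappa<\infty$, then*
$$r(\Pi^*)\ \xrightarrow{d}\ \prod_{l\ge1}\big(1+e^{x_lg_l-x_l^2/2}\big)^{-1}.\tag{7}$$
*Here $\{x_l\}$ is a Poisson process on $(0,\infty)$ of intensity $\kappa/\sqrt{8\pi(1-\rho)}$, and the $g_l$ are i.i.d. standard normal and independent of it.*

The two main cases are as follows.

| Penalty | Exact coverage holds if SNR $\gg$ | $r(\Pi^*)\to1$ if and only if SNR $\gg$ |
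|---|---|---|
| BIC, $c=1/2$ | $(k^2n+n^2)\log n$ | $k^4+(k^2n+n^2)\log n$ |
| $c\ge1$ | $k^2\log n$ | $k^4+k^2\log n$ |

The concentration claim in Theorem 4.1 of UQM, as derived at the end of its proof, is that $\sum_{\Pi\ne\Pi^*}r(\Pi)/r(\Pi^*)\to0$. That proof bounds one competitor at a time and then applies the bound to all competitors simultaneously. The conclusion can fail. For $c=1/2$, $k=2$, $\tilde k=4$ and $\mathrm{SNR}=n$, its hypotheses hold for large $n$, while Case 3 in Appendix C gives $r(\Pi^*)\to0$.

Doubling the penalty makes an SNR of the order assumed in UQM enough for inference. Indeed, $k^2\log n\le\tilde k^3\log(n/\tilde k)$ for large $n$, and (5) does not involve $\tilde k$. In the range $k^2\log n\ll\mathrm{SNR}\ll k^4$, the truth has vanishing fiducial probability, yet $\mathcal C_\alpha$ covers it at the nominal rate.

Since $r(\Pi^*)$ may be very small, the proof cannot compare competitors with $\Pi^*$ alone. We compare them with the total weight of all rearrangements of $S^*$. A change of measure (Lemma A.4) then cancels the $k!$ rearrangements exactly, without discretizing $\beta^*$.

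## 5 Conclusion

We have identified when the fiducial distribution for mismatched regression concentrates on the true permutation, and shown that it remains calibrated well below that threshold. Twice the BIC penalty is the smallest multiple that gives the threshold $k^4+k^2\log n$ for all $k$.

The results concern the full distribution (3), and do not cover its approximation by the short candidate list used in UQM. We also leave open whether (5) is necessary for coverage.

## A Lemmas

Constants $C,C_0,C_1,\dots$ depend only on $c$ and $\limsup p/n$, and inequalities are asserted for large $n$. Rescale so that $\sigma=1$, and put
$$s=\|\beta^*\|,\quad S=S^*,\quad\nu=n-p,\quad N=\nu-1,\quad R(v)=\|P^\perp v\|^2,\quad L(v)=R(v)^{-N/2}.$$
After relabeling the noise, the correctly ordered response is $u=\Pi^{*T}y=sz+e$, where $sz=X\beta^*$ and $z\sim N(0,I_n)$. The entries of $u$ are i.i.d. $N(0,1+s^2)$.

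Write $v_\pi=(v_{\pi(i)})_{i\le n}$, and identify $\Pi$ with the permutation $\pi$ for which $\Pi^Ty=u_\pi$. Then $\Pi^*$ becomes the identity, and $I_n$ becomes a permutation $\pi_0$ that moves exactly $S$. Define
$$A(\pi)=\{j\notin S:\pi(j)\ne j\},\qquad B(\pi)=\{i\in S:\pi(i)=\pi_0(i)\},$$
with sizes $a$ and $b$. Since $|S_\Pi|=k+a-b$, every candidate has $a\le\tilde k$ and
$$r(\pi)\propto W(\pi):=n^{-c(a-b)}L(u_\pi).$$
Let $H$ be the group of permutations fixing $S^c$ pointwise. All its elements are candidates. Put
$$Z(u)=\sum_{\pi\in H}L(u_\pi),\qquad r_H(\pi)=L(u_\pi)/Z(u)\quad(\pi\in H).$$

For $|U|\le2\tilde k$, let $\hat\beta^U(v)$ and $R^U(v)$ be the least squares coefficient and residual sum of squares after deleting the rows in $U$. Set
$$\varepsilon^U(v)=v_U-X_U\hat\beta^U(v),\qquad V^U=I+X_U(X_{U^c}^TX_{U^c})^{-1}X_U^T.$$
We use the standard case-deletion facts:

- **(D1)** $R^U(v)$ and $\varepsilon^U(v)$ depend only on $(P,P^\perp v)$. Also $(V^U)^{-1}=(P^\perp)_{UU}$ and $(P^\perp v)_U=(V^U)^{-1}\varepsilon^U(v)$.
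- **(D2)** For $D\subseteq U$, $R^{U\setminus D}(v)-R^U(v)=\varepsilon^U_D(v)^T(V^U_{DD})^{-1}\varepsilon^U_D(v)$.
- **(D3)** Given $X$, the variables $Pe$, $\varepsilon^U(e)\sim N(0,V^U)$ and $R^U(e)\sim\chi^2_{\nu-|U|}$ are independent.

For $\tau>0$, let $\mathbb P_\tau$ be the law of $(X,v)$ with
$$v=sz+\xi,\qquad\xi=Pe+\tau P^\perp e.$$
Let $f_\tau$ be the density of $v$ given $P$. Then $f=f_1$ is the density of $u$ given $P$. The next calculation is a version of Fisher's (1928) for the multiple correlation coefficient.

**Lemma A.1.** *For $s>0$, we have $f_\tau(v)=(2\pi\tau^2)^{-\nu/2}e^{-R(v)/(2\tau^2)}h(\|Pv\|^2)$, where*
$$|(\log h)'(t)|\le4/s^2\quad\text{for }t\ge ns^2/4.\tag{8}$$
*The function $m=\int_0^\infty f_\tau\,d\tau$ is a constant multiple of $L(v)h(\|Pv\|^2)$, and $f\le\sqrt n\,m$.*

*Proof.* By rotation invariance, given $P$ the vector $z$ has length $\chi_n$ and an independent uniform direction in the range of $X$. The factorization follows, with $h$ the radial density function of $sz+Pe$.

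Absorb the factor $e^{-s^2\|z\|^2/2}$ into the law of $\|z\|$, and expand the remaining exponential. With rising factorials $(\cdot)_j$ and $\varrho=s^2/(1+s^2)$, this gives
$$h(t)\propto e^{-t/2}\Phi(\varrho t/2),\qquad\Phi(x)=\sum_{j\ge0}\alpha_j\frac{x^j}{j!},\qquad\alpha_j=\frac{(n/2)_j}{(p/2)_j}.$$
Since $1\le\alpha_{j+1}/\alpha_j\le1+n/(j+1)$, we have $\Phi\le\Phi'\le(1+n/x)\Phi$. Hence $-1/(2+2s^2)\le(\log h)'(t)\le n/t$, which proves (8).

Finally, $\int_0^\infty\tau^{-\nu}e^{-R/(2\tau^2)}d\tau=\frac12\Gamma(N/2)(R/2)^{-N/2}$. Stirling's bound gives
$$f/m=2(R/2)^{N/2}e^{-R/2}/\Gamma(N/2)\le\sqrt n.\qquad\square$$

The following lemma is the usual exchangeability of the truth and a posterior draw, often called the Nishimori identity.

**Lemma A.2.** *For $\pi\in H$, $r^\circ(\pi)=f(u_\pi)/\sum_{\pi'\in H}f(u_{\pi'})$. If $\pi\sim r^\circ$, then $(P,u,u_\pi)$ and $(P,u_\pi,u)$ have the same law.*

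*Proof.* The formula is Bayes' rule. Given $P$, the joint density $f(u)r^\circ(\pi)$ is invariant under $(u,\pi)\mapsto(u_\pi,\pi^{-1})$. $\square$

**Lemma A.3.** *Assume (5) and fix $M,K\ge1$. Let $\mathcal G$ be the event, determined by $(P,u)$, on which the following hold. Here $A\subseteq S^c$ and $B\subseteq S$ are arbitrary, with $a=|A|\le\tilde k$, $b=|B|$ and $U=S\cup A$.*

- **(G0)** $V^U\preceq C_0I$.
- **(G1)** $\|u\|^2\ge ns^2/2$, $\ |R^S(u)-(\nu-k)|\le M\sqrt n$, *and* $|R(u)-R^S(u)-k|\le M\sqrt k$.
- **(G2)** *Both $R^S(u)-R^U(u)$ and $\|\varepsilon^U_A(u)\|^2$ are at most $C_1a\log n$.*
- **(G3)** *If $a\le\max(n^{1/3},b^2)$, then $\|\varepsilon^U_B(u)\|^2\le C_1b^2\log n$.*
- **(G4)** $\sum_{i\in B}(u_i-u_{\pi_0(i)})^2\ge K^2b^2\log n$.

*For suitable $C_0$ and $C_1$, we have $\mathbb P(\mathcal G)\ge1-4/M^2-o(1)$.*

*Proof.* The singular values of an $l\times p$ Gaussian matrix, $l\ge p$, lie within $\sqrt p+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). There are $e^{o(n)}$ sets $U$. So, with probability tending to one, $X^TX\preceq CnI$ and $X_{U^c}^TX_{U^c}\succeq(n/C)I$ for all $U$. This gives (G0). Chebyshev's inequality gives (G1).

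Each set $D=A\cup B$ determines $A$ and $B$, and the quadratic form in (D2) at $v=u$ is $\chi^2_{|D|}$. It exceeds $10|D|\log n$ with probability at most $n^{-2|D|}$. A union bound over nonempty $D$ gives (G2), the case $a\le b^2$ of (G3), and $\max_{i\in S}|\varepsilon^S_i(u)|\le C\sqrt{\log n}$.

For $1\le a\le n^{1/3}$, write $\varepsilon^U_i(u)=\varepsilon^S_i(u)+x_i^T\delta_A$, where $x_i^T$ is row $i$ of $X$ and $\delta_A=\hat\beta^S(u)-\hat\beta^U(u)$. We have $\|X_{U^c}\delta_A\|^2\le R^S(u)-R^U(u)$, so $\|\delta_A\|^2\le Ca\log n/n$. For $i\in S$, $x_i$ is independent of $\delta_A$. A Gaussian union bound therefore gives, with probability tending to one and for all such $i$ and $A$,
$$|x_i^T\delta_A|\le C\|\delta_A\|\sqrt{a\log n}\le Ca\log n/\sqrt n\le1.$$
This completes (G3).

Put $\Delta_i=u_i-u_{\pi_0(i)}$ and $t=K\sqrt{\log n}$. Then $\sum_{i\in S}\mathbb E\min(1,t^2/\Delta_i^2)\le Ckt/s\to0$. Thus $\sum_{i\in S}\Delta_i^{-2}<t^{-2}$ with probability tending to one, and Cauchy–Schwarz gives (G4). $\square$

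Call $\pi$ *remote* if $R(u_\pi)>R(u)+(1+a)s^2$. For $A\subseteq S^c$ with $|A|\le\tilde k$, and an injection $\psi:A\to S\cup A$ without fixed points, let
$$\mathcal K(A,\psi)=\{\pi:A(\pi)=A,\ \pi^{-1}|_A=\psi\}.$$
This set is a coset $H\pi_1$.

**Lemma A.4.** *Assume (5). Let $\mathcal K'\subseteq\mathcal K(A,\psi)$ be a set of non-remote permutations, which may depend on $(P,u)$. Let $F$ be a fixed measurable set such that, on $\mathcal G$, $(P,u_\pi)\in F$ for every $\pi\in\mathcal K'$. Then*
$$\mathbb E\Big[1_{\mathcal G}\sum_{\pi\in\mathcal K'}\frac{L(u_\pi)}{Z(u)}\Big]\le e^{4(1+a)}\sqrt n\int_0^\infty\mathbb P_\tau(F)\,d\tau.$$

*Proof.* Put $U=S\cup A$. On $\mathcal G$,
$$R(u_\pi)\ge R^U(u)\ge R(u)-k-M\sqrt k-C_1a\log n.$$
Hence $|R(u_\pi)-R(u)|\le(1+a)s^2$ for $\pi\in\mathcal K'$. Since $\|u_\pi\|=\|u\|$, the numbers $\|Pu_\pi\|^2$ and $\|Pu\|^2$ also differ by at most $(1+a)s^2$, and both exceed $ns^2/4$. Lemma A.1 yields
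$$f(u)L(u_\pi)\le e^{4(1+a)}\sqrt n\,m(u_\pi)L(u).$$
Condition on $P$ and substitute $v=u_\pi$ in each term. The conditional expectation is at most
$$e^{4(1+a)}\sqrt n\int m(v)1_F(P,v)\sum_{\pi\in\mathcal K(A,\psi)}\frac{L(v_{\pi^{-1}})}{Z(v_{\pi^{-1}})}\,dv.$$
The vectors $v_{\pi^{-1}}$ run through one $H$-orbit, so the inner sum equals one. Averaging over $P$ proves the claim. $\square$

**Lemma A.5.** *Write $w=u_\pi-u$.*

*(i) If $\pi$ is a function of $u$, then $\mathbb P\{R(u_\pi)\le R(u)+\|w\|^2\mid u\}\ge1/2$.*

*(ii) If $s^2\gg\log n$, there is $g\sim N(0,I_n)$, independent of $u$, such that*
$$\log\frac{L(u_\pi)}{L(u)}=-\sqrt{\frac\nu n}\,\langle g,w\rangle-\frac{\nu}{2n}\|w\|^2+o_{\mathbb P}(1).$$
*For each fixed $J$, this is uniform over $\pi$ that move at most $J$ indices and satisfy $\|w\|^2\le J\log n$.*

*Proof.* Write $R=R(u)$ and $P^\perp u=(R/\|u\|^2)u+\phi$. Given $u$, the vector $\phi$ is spherically symmetric in $u^\perp$, by rotation invariance. Also $\|\phi\|^2=R-R^2/\|u\|^2$. Since $\langle u,w\rangle=-\|w\|^2/2$,
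$$R(u_\pi)-R=2\langle\phi,w\rangle+\|P^\perp w\|^2-R\|w\|^2/\|u\|^2.\tag{9}$$
Symmetry of $\phi$ gives (i).

For (ii), set $g=\chi\,\phi/\|\phi\|+g_0u/\|u\|$, with independent auxiliary variables $\chi\sim\chi_{n-1}$ and $g_0\sim N(0,1)$. Given $u$, this vector is standard normal. We have
$$\|\phi\|/\chi=\sqrt{\nu/n}+O_{\mathbb P}(n^{-1/2}+s^{-2}),\qquad\max_i|g_i|=O_{\mathbb P}(\sqrt{\log n}).$$
For a fixed unit vector $x$ and $0<t<1$, $\|P^\perp x\|^2$ lies in $(1\pm t)\nu/n$ with probability at least $1-2e^{-\nu t^2/12}$ (Dasgupta & Gupta, 2003). Polarization and a union bound show that all entries of $P^\perp-(\nu/n)I$ are uniformly $O_{\mathbb P}(\sqrt{\log n/n})$.

Thus (9) equals $2\sqrt{\nu/n}\langle g,w\rangle+(\nu/n)\|w\|^2+o_{\mathbb P}(1)$ and is $O_{\mathbb P}(\log n)$, uniformly. Since $R/N=1+O_{\mathbb P}(n^{-1/2})$, expanding the logarithm proves (ii). $\square$

## B Proof of Theorem 4.1

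### Proof of part (a)

Fix $M$. The constant $K$ is chosen in Step 2.

**Step 1: remote permutations.** At most $\binom na(k+a)!\le n^{a+k}$ permutations have $|A(\pi)|=a$. On $\mathcal G$ we have $R(u)\le2n$, so
$$\sum_{\pi\text{ remote}}\frac{W(\pi)}{Z(u)}\le\sum_{a=0}^{\tilde k}\theta^an^{(c+1)k}e^{-NE_a/(2n)},\qquad E_a=n\log\Big(1+\frac{(1+a)s^2}{2n}\Big).\tag{10}$$

First, $E_a\ge E_0\gg k\log n$. If $k\le n^{0.9}$, this follows from $E_0\ge\min(s^2,n)/4$. Otherwise $s^2\ge n^{1.8}$, and $E_0\ge(n\log n)/2$.

Second, $E_a\gg a\log s$ uniformly in $1\le a\le\tilde k$. The function $t^{-1}\log(1+ts^2/2)$ is decreasing, so $E_a/a\ge t_0^{-1}\log(s/2)$, where $t_0=\max(\tilde k/n,1/s)\to0$.

Since $\theta\le s$ and $s\to\infty$, the right side of (10) tends to zero.

**Step 2: one coset and one set $B$.** Fix $A,\psi,B$ with $a+b\ge1$, and put $U=S\cup A$. Say that $(A,B)$ has *type I* if $b\ge1$ and $a\le\max(n^{1/3},b^2)$.

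Let $\pi\in\mathcal K(A,\psi)$ have $B(\pi)=B$, and put $v=u_\pi$. The vectors $u$ and $v$ agree outside $U$, and $u_j=v_{\psi(j)}$ for $j\in A$. If $K\ge2\sqrt{C_1}$, then $\mathcal G$ implies:

- **(F1)** (G0) holds, and $R^U(v)\in I_a:=[\nu-k-M\sqrt n-C_1a\log n,\ \nu-k+M\sqrt n]\cap[0,\infty)$.
- **(F2)** $\sum_{j\in A}\{v_{\psi(j)}-v_j+\varepsilon^U_j(v)\}^2\le C_1a\log n$.
- **(F3)** For type I, $\|\varepsilon^U_B(v)\|^2\ge K^2b^2(\log n)/4$.

The last property follows from (G3), (G4) and $\varepsilon^U_i(v)-\varepsilon^U_i(u)=u_{\pi_0(i)}-u_i$ for $i\in B$. Let $F$ be the intersection of (F1)–(F3).

Under $\mathbb P_\tau$, the vector in (F2) is $s\Delta+\zeta$, where
$$\Delta_j=z_{\psi(j)}-z_j,\qquad\zeta_j=\xi_{\psi(j)}-\xi_j+\tau\varepsilon^U_j(e).$$
Condition on an $X$ satisfying (G0). Then $\zeta$ is centered Gaussian with covariance at most $C_2(1+\tau)^2I$. By (D1) and (D3), the pair $(\zeta,\varepsilon^U(v))$ is independent of $R^U(v)\sim\tau^2\chi^2_{\nu-k-a}$.

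With $\Lambda=16C_2(1+\tau)^2\log n$, we have
$$1_{\rm(F2)}\le C^a\exp\{(2\|\zeta\|^2-s^2\|\Delta\|^2)/\Lambda\},\qquad\mathbb E_\tau[e^{4\|\zeta\|^2/\Lambda}\mid X]\le2^{a/2}.$$
For type I and any integer $j\ge1$, Markov's inequality and $\mathbb E(\chi_b^2)^{2j}\le(b+4j)^{2j}$ give
$$\mathbb P_\tau\{{\rm(F3)}\mid X\}^{1/2}\le\Big\{\frac{C\tau^2(b+j)}{K^2b^2\log n}\Big\}^j.$$
For pairs not of type I, we take $j=0$ and read this factor as one.

Let $\gamma(\psi)$ be the number of cycles of $\psi$. Deleting one edge from each cycle of the graph $\{j\to\psi(j)\}$ leaves a forest with $a-\gamma(\psi)$ edges. For every real $x$, $\mathbb Ee^{-s^2(z_1-x)^2/\Lambda}\le\sqrt\Lambda/s$. Integrating out leaves one at a time gives
$$\mathbb Ee^{-s^2\|\Delta\|^2/\Lambda}\le C^a(1+\tau)^a\eta^{a-\gamma(\psi)},\qquad\eta=\sqrt{\log n}/s.$$
Apply Cauchy–Schwarz given $X$, and then average over $X$. We obtain
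$$\mathbb P_\tau(F)\le C^a\eta^{a-\gamma(\psi)}\Big\{\frac{C(b+j)}{K^2b^2\log n}\Big\}^j(1+\tau)^{a+2j}\,\mathbb P(\tau^2\chi^2_{\nu-k-a}\in I_a).$$

To integrate over $\tau$, write $\chi=\chi_{\nu-k-a}$. The interval $\{\sqrt x:x\in I_a\}$ has length at most $C(M+a)$. By Fubini's theorem, for any $\varphi\ge0$,
$$\int_0^\infty\mathbb P(\tau^2\chi^2\in I_a)\varphi(\tau)\,d\tau\le C(M+a)\,\mathbb E\Big[\chi^{-1}\sup_{x\in I_a}\varphi(\sqrt x/\chi)\Big].\tag{11}$$
For $l=o(n)$ we have $\mathbb E\chi^{-l}\le(\nu/2)^{-l/2}$. So (11) is at most $C^{l+1}(M+a)/\sqrt n$ when $\varphi(\tau)=(1+\tau)^l$.

Let $\mathcal K'$ consist of the non-remote $\pi\in\mathcal K(A,\psi)$ with $B(\pi)=B$. For $j=o(n)$, Lemma A.4 now gives
$$\mathbb E\Big[1_{\mathcal G}\sum_{\pi\in\mathcal K'}\frac{L(u_\pi)}{Z(u)}\Big]\le MC^{a+1}\eta^{a-\gamma(\psi)}\Big\{\frac{C_3(b+j)}{K^2b^2\log n}\Big\}^j.\tag{12}$$

For type I with $b\le\sqrt n$, take $j=\lceil(c+2)b\log n\rceil$, and fix $K$ so large that the expression in braces is at most $1/e$. For type I with $b>\sqrt n$, take $j=\lceil2(c+2)b\rceil$. That expression is then at most $n^{-1/2}$. In both cases $j=o(n)$, and the last factor of (12) is at most $n^{-(c+2)b}$.

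**Step 3: summation.** Multiply (12) by the penalty factor $n^{-ca}n^{cb}$, and first sum over $B$. The factors depending on $B$ contribute as follows.

- Type I sets contribute at most $\sum_{b\ge1}n^{-b}\le2/n$.
- The empty set contributes 1, and occurs only when $a\ge1$.
- All other sets have $b<\sqrt a$ and $a>n^{1/3}$. They contribute at most $\sum_{b<\sqrt a}n^{(c+1)b}\le2^a$.

Next use $\binom na n^{-ca}\le\theta^a/a!$. With $x=C\theta\eta$, the total over all $(A,\psi,B)$ is at most
$$CM\Big\{\frac1n+\sum_{a\ge1}\frac{x^a}{a!}\sum_\psi\eta^{-\gamma(\psi)}\Big\},\tag{13}$$
where the inner sum is over $\psi$ on a fixed set of size $a$.

As in Lufkin et al. (2024), we keep track of cycle lengths. The graph of $\psi$ consists of one possibly trivial path ending at each point of $S$, together with cycles of length at least two in $A$. The exponential formula gives
$$\sum_{a\ge0}\frac{x^a}{a!}\sum_\psi\eta^{-\gamma(\psi)}=(1-x)^{-k}\exp\Big(\eta^{-1}\sum_{l\ge2}\frac{x^l}l\Big).$$
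By (5), $kx\to0$ and $x^2/\eta\to0$. Hence (13) tends to zero.

Let $H_0=\{\pi:a=b=0\}$, which corresponds to $S_\Pi=S$. Combining (10) and (13), and letting $M\to\infty$ after $n\to\infty$, we get
$$\sum_{\pi\notin H_0}W(\pi)/Z(u)\to0\quad\text{in probability}.$$
On $H$ we have $W(\pi)\ge L(u_\pi)$, with equality on $H_0$. Therefore $r(H_0)\to1$ and $\mathrm{TV}(r,r_H)\to0$ in probability.

**Step 4: comparison with $r^\circ$.** Let
$$\mathcal W=\{\pi\in H:|R(u_\pi)-R^S(u)-k|\le M\sqrt k\}.$$
Lemma A.2 and Chebyshev's inequality give $\mathbb E\,r^\circ(\mathcal W^c)\le2/M^2$.

For $r_H$, apply Lemma A.4 with $A=\emptyset$ and $F=\{R^S(v)\in I_0,\ |R(v)-R^S(v)-k|>M\sqrt k\}$. By (D2) and (D3),
$$\mathbb P_\tau(F)\le\mathbb P(\tau^2\chi^2\in I_0)\,\frac{2\tau^4+k(\tau^2-1)^2}{M^2},\qquad\chi=\chi_{\nu-k}.$$
When $\tau^2\chi^2\in I_0$, we have $|\tau^2-1|\le\{M\sqrt n+|\chi^2-(\nu-k)|\}/\chi^2$. So (10) and (11) give
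$$\mathbb E[1_{\mathcal G}\,r_H(\mathcal W^c)]\le C/M+CMk/n+o(1).$$

Up to a constant, $\log\{f(u_\pi)/L(u_\pi)\}$ is the value at $R=R(u_\pi)$ of
$$-R/2+(N/2)\log R+\log h(\|u\|^2-R).$$
On $\mathcal G$, this function has derivative $O(M/\sqrt n+s^{-2})$ on the interval defining $\mathcal W$. That interval has length $2M\sqrt k$, so the function varies by $o(1)$ there. The conditional laws $r_H(\cdot\mid\mathcal W)$ and $r^\circ(\cdot\mid\mathcal W)$ are thus at distance $o(1)$. Letting $n\to\infty$ and then $M\to\infty$ proves (a). $\square$

### Proof of part (b)

On $H_0$, which contains the identity, $r(\pi)$ is a strictly decreasing function of $R(u_\pi)$. By (a), $G(\Pi^*)=G^\circ(u)+o_{\mathbb P}(1)$, where, for $v$ in the $H$-orbit of $u$,
$$G^\circ(v)=r^\circ\{\pi:R(u_\pi)>R(v)\}+\omega\,r^\circ\{\pi:R(u_\pi)=R(v)\}.$$
This depends on $u$ only through its orbit, so it is a function of $(P,v,\omega)$. If $\pi\sim r^\circ$, then $G^\circ(u_\pi)$ is exactly uniform, by the randomized probability integral transform. Lemma A.2 shows that $G^\circ(u)$ is uniform too. This proves (b). $\square$

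### Proof of part (c)

Let $Q_\pi$ be the law of $(\tilde\sigma,\Gamma\tilde\beta)$ in (4) for the permutation $\pi$. By (a) and convexity, it suffices to show that $\mathrm{TV}(Q_\pi,Q_{\rm id})\to0$ in probability when $\pi\sim r^\circ$.

Extend $\varepsilon^S$ by zeros outside $S$. Then $w=u_\pi-u=\varepsilon^S(u_\pi)-\varepsilon^S(u)$. By (D1) and the inverse Wishart mean,
$$\mathbb E\|P\varepsilon^S(u)\|^2=\mathbb E\operatorname{tr}(V^S-I)=\frac{kp}{\nu-k-1},\qquad\mathbb E\|\varepsilon^S(u)\|^2\le Ck.$$
Also $R(u)-R^S(u)\sim\chi^2_k$. Lemma A.2 gives the same statements for $u_\pi$. Hence
$$\|w\|^2=O_{\mathbb P}(k),\qquad\|Pw\|^2=O_{\mathbb P}(kp/n),\qquad R(u_\pi)-R(u)=O_{\mathbb P}(\sqrt k).$$
By Pinsker's inequality, the two laws of $\tilde\sigma$ are at distance $O_{\mathbb P}(\sqrt{k/n})$.

Given $\tilde\sigma$, the two laws of $\Gamma\tilde\beta$ are Gaussian with the same covariance. Their means are at Mahalanobis distance $\|P_{\mathcal E}w\|/\tilde\sigma$, where $P_{\mathcal E}$ projects onto the $d$-dimensional range of $X(X^TX)^{-1}\Gamma^T$. Since $\tilde\sigma\to1$ in probability, it remains to show that $\|P_{\mathcal E}w\|\to0$.

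Split $Pw$ into its component along $z$ and a remainder $w_1$. The first is negligible, because $k/s\to0$ and
$$s\langle z,w\rangle=-\|w\|^2/2-\langle e_S,w_S\rangle=O_{\mathbb P}(k).$$
If $p=1$, then $w_1=0$. Otherwise, given $(P,z,e,\pi)$, the law of $X$ is invariant under rotations of $\operatorname{range}(X)\cap z^\perp$. The conditional mean of $\|P_{\mathcal E}w_1\|^2$ is therefore at most
$$d\|Pw\|^2/(p-1)=O_{\mathbb P}(dk/n).$$
This proves (c). $\square$

## C Proof of Theorem 4.2

### Sufficiency in part (a)

Draw $\pi\sim r^\circ$. We claim that, for every $t\ge0$,
$$\mathbb P\{\exists i:\pi(i)\ne i,\ |u_{\pi(i)}-u_i|\ge t\}\le\frac{Ck^2}{s(1+t)}.\tag{14}$$
Call $v$ *ambiguous* if $t\le|v_i-v_j|\le2|\varepsilon^S_i(v)|$ for some distinct $i,j\in S$. Since $u_{\pi(i)}-u_i=\varepsilon^S_i(u_\pi)-\varepsilon^S_i(u)$, the event in (14) makes $u$ or $u_\pi$ ambiguous. These two possibilities have equal probability, by Lemma A.2.

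For distinct $i,j\in S$, the variable $u_j$ is independent of $(u_i,\varepsilon^S_i(u))$ and has density at most $1/s$. The probability in (14) is thus at most
$$Ck^2s^{-1}\,\mathbb E\big[|\varepsilon^S_i(u)|\,1\{2|\varepsilon^S_i(u)|\ge t\}\big].$$
As $\mathbb E\,\varepsilon^S_i(u)^2\le C$, the claim follows. Under (6), taking $t=0$ and using Theorem 4.1(a) gives $r(\Pi^*)\to1$.

### Necessity in part (a)

Suppose that (6) fails. Along a subsequence, one of the three cases below holds. Constants here may depend on that subsequence.

Since $R(u)\ge N/2$ with probability tending to one, Lemma A.5(i) has the following consequence. If a permutation $\pi$ is selected from $u$ on a $u$-measurable event of probability at least $\delta$, then with probability at least $\delta/2-o(1)$ that event occurs and
$$L(u_\pi)/L(u)\ge e^{-\|u_\pi-u\|^2}.\tag{15}$$

**Case 1: $s=O(k^2)$.** Let $Y$ count the pairs in $S$ with $|u_i-u_j|\le1$. Its mean is of order $k^2/\sqrt{1+s^2}$, which is bounded away from zero. Moreover,
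$$\mathbb EY^2\le\mathbb EY+Ck^3/(1+s^2)+(\mathbb EY)^2\le C(\mathbb EY)^2.$$
So such a pair exists with probability bounded away from zero. Its transposition lies in $H$ and incurs no extra penalty. By (15), $r(\Pi^*)\le(1+e^{-2})^{-1}$ with probability bounded away from zero.

**Case 2: $s=O(k\sqrt{\log n})$.** The cycles of $\pi_0$ contain at least $k/3$ disjoint pairs $\{i,\pi_0(i)\}$. Independently, each satisfies $(u_i-u_{\pi_0(i)})^2\le(c/2)\log n$ with probability at least $1/(Ck)$. One of them therefore does so with probability bounded away from zero.

Its transposition has $a=0$ and $b\ge1$, so it gains a penalty factor of at least $n^c$. This offsets the lower bound $n^{-c}$ in (15). Hence $r(\Pi^*)\le1/2$ with probability bounded away from zero.

**Case 3: $s\gg k\sqrt{\log n}$ and $s=O((k\theta+\theta^2)\sqrt{\log n})$.** This forces $c<1$, so $\tilde k\ge k+2$.

If $k\ge\theta$, let $\mathcal F$ consist of the pairs with one point in $S$ and one in $S^c$, and put $\vartheta=n^{-c}$. Otherwise let $\mathcal F$ consist of the pairs in $S^c$, and put $\vartheta=n^{-2c}$. Each corresponding transposition is a candidate, with penalty factor at least $\vartheta$. In both situations $|\mathcal F|\ge n^{2-c}/C$.

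Put $\delta=\min(c,1-c)/4$. With $g$ from Lemma A.5(ii), define
$$Y_{ij}=1\{(u_i-u_j)^2\le\delta\log n\}\exp\Big\{\sqrt{\frac\nu n}(u_i-u_j)(g_i-g_j)-\frac\nu n(u_i-u_j)^2\Big\},$$
and let $Y=\sum_{\mathcal F}Y_{ij}$. That lemma gives
$$1/r(\Pi^*)\ge1+(1-o_{\mathbb P}(1))\,\vartheta Y.$$

Given $u$, the exponential has mean one. Its second moment is at most $n^{2\delta}$ when the indicator equals one. Consequently $\mu:=\mathbb EY_{ij}\asymp\sqrt{\log n}/s$, and
$$\mathbb EY_{ij}^2\le n^{2\delta}\mu,\qquad\mathbb EY_{ij}Y_{il}\le Cn^{2\delta}\mu^2\quad(j\ne l).$$
Terms from disjoint pairs are independent. Also
$$\vartheta\,\mathbb EY\asymp(k\theta+\theta^2)\sqrt{\log n}/s$$
is bounded away from zero, so $|\mathcal F|\mu\ge n^c/C$. It follows that
$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le Cn^{2\delta}\Big(\frac1{|\mathcal F|\mu}+\frac n{|\mathcal F|}\Big)\le Cn^{2\delta}(n^{-c}+n^{c-1})\to0.$$
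Thus $r(\Pi^*)$ stays bounded away from one with probability tending to one. It tends to zero if $\vartheta\,\mathbb EY\to\infty$, as in the example of Section 4. This completes (a). $\square$

### Proof of part (b)

Let $0<\kappa<\infty$. By (5), $k/s\to0$, and hence $k\to\infty$. Fix $t>0$, and call a pair in $S$ *close* if $|u_i-u_j|<t$.

For each fixed $l\ge3$, the expected number of connected configurations of close pairs on $l$ points is $O(k^l/s^{l-1})=o(1)$. The density of $|u_i-u_j|$ on $(0,t)$ is $(1+o(1))/(s\sqrt\pi)$. By the method of factorial moments, the gaps $\Delta_l$ of the close pairs converge to a Poisson process on $(0,t)$ of intensity $\kappa/(2\sqrt\pi)$, as in Silverman & Brown (1978). With probability tending to one, the close pairs are disjoint.

Let $H_t=\{\pi\in H:|u_{\pi(i)}-u_i|<t\text{ for all }i\}$. When the close pairs are disjoint, $H_t$ consists of all products of their transpositions. The number of close pairs is tight, so Lemma A.5(ii) gives
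$$\sum_{\pi\in H_t}\frac{L(u_\pi)}{L(u)}\ \xrightarrow{d}\ \prod_{\Delta_l<t}\big(1+e^{x_lg_l-x_l^2/2}\big),\qquad x_l=\sqrt{2(1-\rho)}\,\Delta_l.\tag{16}$$
The points $x_l$ have the intensity stated in the theorem.

The left side of (16) equals $r_H(H_t)/r_H(\mathrm{id})$. By (14) and Step 4 of Appendix B,
$$\limsup_n\mathbb E\,r_H(H\setminus H_t)\le C\kappa/(1+t).$$
The product in (16) converges almost surely as $t\to\infty$, because $\mathbb E\min(1,e^{xg-x^2/2})\le e^{-x^2/8}$ is integrable. Since $r(\Pi^*)-r_H(\mathrm{id})\to0$ in probability, letting $t\to\infty$ proves (7).

If $\kappa=\infty$, choose a deterministic $S'\subseteq S$ with $|S'|^2/s\to\kappa'\in(0,\infty)$. Apply (16) with $t=1$ to the permutations of $S'$. The resulting sum is a lower bound for $1/r_H(\mathrm{id})$, and its limit tends to infinity in probability as $\kappa'\to\infty$. Hence $r(\Pi^*)\to0$ in probability. $\square$
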